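# Spurious breaks at every quantile: limits of piecewise quantile autoregressive modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aue, Cheung, Lee and Zhong segment a time series by minimizing a description length over piecewise quantile autoregressions. Their consistency theorem assumes conditional densities and a known number of breaks. We study how far it extends without these two assumptions. We construct a bounded, stationary quantile autoregression of order two on which the procedure, if allowed two lags, reports a break with probability bounded away from zero at every quantile level. Averaging over levels in a compact range does not help, and neither does any penalty of order $o(\sqrt n)$. Both the second lag and the crossing of quantiles are needed. Given more than two moments, identifiable breaks and segments of length proportional to $n$, the procedure is consistent at almost every level in two cases: first-order fits to geometrically mixing regimes with no atom at the mean, and non-crossing quantile autoregressions of any fixed order. In the second case we give a necessary and sufficient condition. It implies that an equally weighted, equally spaced grid of $L_n$ levels works for the whole class if and only if $L_n\log n/\sqrt n\to\infty$, and that no deterministic choice of $o(\sqrt n/\log n)$ levels does.

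## 1. Introduction

A structural break may change the tails of a time series while leaving its center intact. Aue *et al.* [2] therefore proposed to fit piecewise versions of the quantile autoregressions of Koenker and Xiao [14], and to choose the segmentation by minimum description length (MDL) at one or several quantile levels; see also [1]. Their large sample theory assumes conditional densities and a known number of breaks. They leave the case of an unknown number open, and remark that their segmentation results do not depend on monotonicity of the quantile specification.

The number of breaks is, however, what the criterion is built to select, and the definition of a quantile autoregression admits atoms, gaps and singular distributions. Some failures must be expected in this generality. Sample quantiles and regression quantiles lose their usual rate at a level where the density vanishes [13]. For a univariate distribution such levels form a null set, so one might hope to repair the procedure by moving the level slightly or by averaging over levels.

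We show that this hope is false in general. The counterexample is the stationary process
$$y_t=\pm1\pm(10^{-2}y_{t-1}+10^{-5}y_{t-2})$$
with independent fair signs. Its expected check loss has a flat direction at every level, and along that direction a spurious break gains an amount of order $\sqrt n$. We then prove that the hope is justified for first-order fits, even misspecified ones, under the mild conditions of Theorem 4.2. It is also justified for non-crossing models of any order, and for these we determine how many levels must be averaged to protect against every model in the class.

Earlier theory for breaks in regression quantiles assumes a positive density at the quantile, or at least linear growth of the distribution function there; see Bai [3], Oka and Qu [16] and Ciuperca [5]. Davis and Yau [7] prove consistency of MDL segmentation under regularity conditions on the likelihood. Jula Vanegas *et al.* [12] avoid density assumptions by means of a multiscale sign statistic, for independent observations without regressors. The closest negative result known to us is that of Davis *et al.* [6], who show that Gaussian MDL can miscount breaks when Yule–Walker estimates are used. That failure is cured by exact conditional likelihood maximization, whereas ours concerns the exact minimizer.

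On the technical side, we replace Taylor expansions by the duality behind regression rank scores [9]. We also use the monotonicity of fitted quantiles at the mean regressor [4]. The variance computation for the example uses Gordin's martingale decomposition [8] and Livšic's periodic orbit obstruction [15].

Section 2 introduces the processes and Section 3 the criterion. Section 4 states the results, Section 5 concludes, and the Appendix contains the proofs.

## 2. Quantile autoregressions

Fix an order bound $P_0\ge1$ and put $X_t=(1,y_{t-1},\dots,y_{t-P_0})'$ and $d=P_0+1$. A stationary quantile autoregression (QAR) is a strictly stationary solution of
$$y_t=X_t'\theta(u_t),\qquad t\in\mathbb Z, \tag{2.1}$$
where the $u_t$ are independent and uniform on $(0,1)$, and $y_t$ is a function of $u_t,u_{t-1},\dots$. Lower orders correspond to trailing zeros in $\theta$.

We call the process *non-crossing* if $u\mapsto X_t'\theta(u)$ is almost surely nondecreasing. In that case
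$$q(u)=EX_t'\theta(u) \tag{2.2}$$
is the mean conditional quantile function. It is nondecreasing, but need not be continuous.

Our example has a parameter $\delta\in[0,1)$. Let the symbols $(\alpha_t,s_t)$ be independent. Each of the four values $(\pm1,\pm1)$ has probability $(1-\delta)/4$, and each of the two values $(\pm3,0)$ has probability $\delta/2$. Set
$$y_t=\alpha_t+s_t\,\beta\,(y_{t-1}+\kappa y_{t-2}),\qquad \beta=10^{-2},\quad \kappa=10^{-3}. \tag{2.3}$$
This is (2.1) with step functions as coefficients. The recursion is a contraction and has a unique bounded solution, which is stationary and symmetric with $0.9<|y_t|\le3$. If $\delta>0$, two consecutive symbols with $s_t=0$ erase the past, so the process is geometrically strongly mixing.

## 3. Piecewise quantile autoregressions

### 3.1. The model

We observe $y_{1-P_0},\dots,y_n$. Let $0=\lambda_0^0<\dots<\lambda^0_{m^0+1}=1$ and $k_j^0=\lfloor\lambda_j^0n\rfloor$. The $j$th regime is $R_j=\{k_{j-1}^0+1,\dots,k_j^0\}$.

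**(A)** For each $j$ there is a strictly stationary ergodic sequence $(y_t^j)$, with regressors $X_t^j$, such that $E|y_0^j|^\nu<\infty$ for some $\nu>2$, the matrix $EX_0^jX_0^{j\prime}$ is nonsingular, and
$$\sum_j\sum_{t\in R_j}\bigl(|y_t-y_t^j|+|X_t-X_t^j|\bigr)=O_P(1).$$

The last requirement holds for concatenated stationary pieces. It also holds if the recursion (2.1) continues across the breaks and the companion matrices of each regime have a negative top Lyapunov exponent. In that case the discrepancy is a tight initial vector multiplied by matrix products whose norms are almost surely summable.

### 3.2. Model selection at one or several quantiles

Let $\rho_\tau(z)=z\{\tau-1(z<0)\}$, and for an interval $I$ of time points put
$$\mathcal L_I(\tau,b)=\sum_{t\in I}\rho_\tau(y_t-X_t'b).$$
Write $\mathcal B_p=\{b\in\mathbb R^d:b_i=0\text{ for }i>p\}$, where $b_0$ is the intercept.

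Fix $T=[\tau_-,\tau_+]\subset(0,1)$ with $\tau_-<\tau_+$. A *design* is a deterministic sequence of probability measures $\omega_n$ on $T$, where $\omega_n$ is supported on $L_n<\infty$ levels. For a partition into intervals $I_1,\dots,I_{m+1}$ with orders $p_1,\dots,p_{m+1}$, the criterion of [2] is
$$\mathrm{MDL}=\mathrm{pen}+\sum_i\int\min_{b\in\mathcal B_{p_i}}\mathcal L_{I_i}(\tau,b)\,d\omega_n(\tau), \tag{3.1}$$
$$\mathrm{pen}=\log m+(m+1)\log n+\sum_i\log p_i+\sum_i\frac{p_i+1}2\log|I_i|.$$
Logarithms are binary and $\log0=0$. As in Section 4 of [2], we minimize over $m\le M_0$, $p_i\le P_0$ and $|I_i|\ge\epsilon n$. We assume throughout that $M_0>m^0$ and $0<2\epsilon<\min_j(\lambda_j^0-\lambda_{j-1}^0)$. Then
$$\mathrm{pen}=\sum_i\frac{p_i+3}{2}\log n+O(1). \tag{3.2}$$

Let $\Lambda_j(\tau,b)=E\rho_\tau(y_0^j-X_0^{j\prime}b)$, and let $\theta_j(\tau)$ be a minimizer over $b$. For a non-crossing QAR we take the coefficient function itself. Put $\ell_j(\tau,b)=\Lambda_j(\tau,b)-\Lambda_j(\tau,\theta_j(\tau))$. The following conditions say that the breaks and the orders are visible at the chosen levels.

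**(I1)** For $j\le m^0$, $\ \liminf_n\int\min_b\{\ell_j(\tau,b)+\ell_{j+1}(\tau,b)\}\,d\omega_n>0$.

**(I2)** There are orders $p_j^0$ such that $\theta_j(\tau)\in\mathcal B_{p_j^0}$ on the support of every $\omega_n$. If $p_j^0\ge1$, then $\liminf_n\int\min_{b\in\mathcal B_{p_j^0-1}}\ell_j(\tau,b)\,d\omega_n>0$.

At a single level where the minimizers are unique, (I2) is automatic and (I1) says that $\theta_j(\tau)\ne\theta_{j+1}(\tau)$.

We call the procedure *consistent* if $P(\hat m=m^0,\ \hat p_j=p_j^0\text{ for all }j)\to1$ and $\hat k_j-k_j^0=O_P(1)$ for all $j$.

## 4. Large sample results

The main result shows that no choice of levels or weights works for all quantile autoregressions.

**Theorem 4.1.** *Let the data be the stationary process (2.3), so that $m^0=0$. Let $P_0\ge2$ and $T\subset(\delta/2,1-\delta/2)$. There are constants $\pi_k>0$, $k\ge2$, depending only on $k,\delta,T,P_0$, such that $\pi_k\to1$ and, for every design on $T$,*
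$$\liminf_{n\to\infty}P(\hat m\ge1)\ge\pi_k\qquad\text{whenever }k\le M_0+1\text{ and }k\epsilon<1.$$
*The same holds if pen is replaced by any penalty that is uniformly $o(\sqrt n)$.*

The value $k=2$ is always permitted. With $\delta=0$, one process defeats the procedure at every $\tau\in(0,1)$. With small $\delta>0$, a geometrically mixing process defeats it throughout any prescribed $T$. Taking $\epsilon$ small and $M_0$ large brings the failure probability arbitrarily close to one.

The second lag is essential. The next theorem assumes neither densities nor a quantile autoregressive structure.

**Theorem 4.2.** *Let $P_0=1$, assume (A), and let each $(y_t^j)$ be geometrically strongly mixing. There is a set $\mathcal N\subset(0,1)$ of Lebesgue measure at most*
$$\sum_jP\bigl(y_0^j=Ey_0^j\bigr)$$
*such that, for $\tau\notin\mathcal N$, every $\theta_j(\tau)$ is unique. If also $\theta_j(\tau)\ne\theta_{j+1}(\tau)$ for all $j$, the procedure at the single level $\tau$ is consistent.*

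For the process (2.3) with $\delta>0$, the set $\mathcal N$ is null. On the same data, the procedure is therefore consistent at almost every level with one lag, and at no level in $(\delta/2,1-\delta/2)$ with two.

Crossing is essential as well. For non-crossing regimes, with $q_j$ as in (2.2), define
$$D_n(K)=\sqrt n\sum_j\int\bigl\{q_j(\tau+K/\sqrt n)-q_j(\tau-K/\sqrt n)\bigr\}\,d\omega_n(\tau).$$

**Theorem 4.3.** *Assume (A) and (I1), and let each $(y_t^j)$ be a non-crossing QAR of order at most $P_0$.*

*(i) If (I2) holds and $D_n(K)=o(\log n)$ for every $K>0$, the procedure is consistent.*

*(ii) If $D_n(K)\ne o(\log n)$ for some $K>0$, then $\limsup_nP(\hat m>m^0)>0$.*

**Corollary 4.1.** *Under the assumptions of Theorem 4.3, the procedure at a single level $\tau$ is consistent if and only if, for all $j$,*
$$q_j(\tau+h)-q_j(\tau-h)=o\{h\log(1/h)\}\qquad(h\downarrow0). \tag{4.1}$$
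*Condition (4.1) holds for almost every $\tau$.*

The exceptional levels depend on the unknown process. Call a design *universal* if it is consistent for every non-crossing piecewise QAR satisfying (A), (I1) and (I2).

**Corollary 4.2.** *(i) The design with equal weights on $\tau_-+l(\tau_+-\tau_-)/L_n$, $l=1,\dots,L_n$, is universal if and only if $L_n\log n/\sqrt n\to\infty$.*

*(ii) No design with $\liminf_nL_n\log n/\sqrt n=0$ is universal. Each such design fails for some independent, identically distributed sequence with a compactly supported $C^\infty$ density.*

## 5. Conclusions

For non-crossing models, the theory of [2] extends to an unknown number of breaks, in probability and without densities, exactly as far as Theorem 4.3 permits. An almost everywhere statement survives misspecification with one lag, under the conditions of Theorem 4.2. With two lags and crossing, every level can fail.

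The process (2.3) has no conditional density, and Theorem 4.1 concerns the estimated number of breaks, so it does not contradict the theorem of [2]. Its constants were chosen to make the proof short, and we make no claim about moderate sample sizes. We do not know whether a process with conditional densities, finite variance and geometric mixing can fail at every level.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. An interval is *long* if $|I|\ge\epsilon n/2$.

Fix a ball $B$ centered at zero and $\gamma>0$. Apply the uniform ergodic theorem forwards and backwards in time, and use (A). This gives
$$\sup_{\tau\in T,\,b\in B}\bigl|\mathcal L_I(\tau,b)-|I|\Lambda_j(\tau,b)\bigr|\le\gamma|I|+O_P(1), \tag{A.1}$$
uniformly over intervals $I\subset R_j$ sharing an endpoint with $R_j$. Taking differences, the left side is $o_P(n)$ uniformly over all intervals $I\subset R_j$.

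Since $b\mapsto E|X_0^{j\prime}b|$ is a norm, we can choose $B$ so that $\Lambda_j(\tau,b)\ge\Lambda_j(\tau,0)+1$ on its boundary, for all $j$ and $\tau\in T$. By convexity, w.h.p. all fits on long intervals lie in $B$. Hence replacing the data in $R_j$ by $(y_t^j)$ changes the minimized losses by $O_P(1)$. We make this replacement when working inside one regime.

For $I\subset R_j$ put
$$G_I(\tau)=\mathcal L_I(\tau,\theta_j(\tau))-\min_b\mathcal L_I(\tau,b).$$
Let $G_n$ be the maximum of $\int G_I\,d\omega_n$ over long intervals contained in a regime.

**Lemma A.1.** *Under (A) and (I1), $\hat m\ge m^0$ w.h.p. Moreover:*

*(a) If (I2) holds and $G_n=o_P(\log n)$, the procedure is consistent.*

*(b) There is a constant $C_1$ such that, if $I_1,I_2$ are the two halves of $R_j$,*
$$P\Bigl(\hat m=m^0,\ \int(G_{I_1}+G_{I_2}-G_{R_j})\,d\omega_n>C_1\log n\Bigr)\to0.$$

*Proof.* Let $\hat I_i$ and $\hat b_i(\tau)$ be the fitted segments and coefficients, and put $E_{ij}=\int\ell_j(\tau,\hat b_i(\tau))\,d\omega_n$. Comparison with the true segmentation gives
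$$\sum_{i,j}|\hat I_i\cap R_j|\,E_{ij}=o_P(n).$$
By (I1), $E_{ij}+E_{i,j+1}\ge c$ for large $n$.

Each $\hat I_i$ has at least $\epsilon n/(m^0+1)$ points in some regime $R_j$, which we call its home. Then $E_{ij}=o_P(1)$. Hence $E_{i,j\pm1}\ge c/2$ w.h.p., and $|\hat I_i\cap R_{j\pm1}|=o_P(n)$. Thus w.h.p. $\hat I_i$ consists of a long core in its home and at most two overhangs of length $o_P(n)$. Each overhang shares an endpoint with the regime containing it. Every regime must therefore be a home, so $\hat m\ge m^0$.

If $\hat m=m^0$, move the fitted breaks to the true dates, keeping the orders and coefficients. By (A.1) with $\gamma=c/10$, the loss falls by at least
$$(c/4)\sum_j|\hat k_j-k_j^0|-O_P(1),$$
while the penalty changes by $O(1)$. So on this event $\hat k_j-k_j^0=O_P(1)$, and the fitted loss is at least $\sum_j\int\min_b\mathcal L_{R_j}\,d\omega_n-O_P(1)$. Now compare with the admissible segmentation that uses the true breaks, also halves $R_j$, and has all orders equal to $P_0$. This proves (b).

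For (a), measure losses relative to those of the coefficients $\theta_j(\tau)$. Each core contributes at least $-G_n$. By (A.1), each overhang contributes at least $-O_P(1)$. By (I2), w.h.p. each fitted order is at least the order $p_j^0$ of its home. Unless $\hat m=m^0$ and all orders are correct, (3.2) shows that the penalty exceeds that of the true model by at least $\frac12\log n-O(1)$. This outweighs the gain in loss w.h.p. ∎

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put $e_{-i}=-e_i$.

**Lemma A.2.** *Let $r_t=y_t-X_t'b$. Let $a_t\in[0,1]$ equal $1$ if $r_t<0$ and $0$ if $r_t>0$. Suppose that $a^i\in[0,1]^I$, $i=\pm1,\dots,\pm d$, satisfy*
$$\Bigl|\sum_{t\in I}X_t(a_t^i-\tau)-se_i\Bigr|\le s/\sqrt d$$
*for some $s>0$. Then*
$$\mathcal L_I(\tau,b)-\min_{b^*}\mathcal L_I(\tau,b^*)\le\max_i\sum_{t\in I}(a_t^i-a_t)r_t,$$
*and every summand on the right is nonnegative.*

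*Proof.* For each unit vector $v$, some $i$ has $v'e_i\ge d^{-1/2}$, and then $v'\sum_tX_t(a_t^i-\tau)\ge0$. By the separation theorem, a convex combination $\bar a$ of the $a^i$ satisfies $\sum_tX_t(\bar a_t-\tau)=0$.

Since $\rho_\tau(z)\ge(\tau-a)z$ for $a\in[0,1]$, every $b^*$ has $\mathcal L_I(\tau,b^*)\ge\sum_t(\tau-\bar a_t)r_t$. Subtract this from $\mathcal L_I(\tau,b)=\sum_t(\tau-a_t)r_t$. The signs of the summands follow from the definition of $a_t$. ∎

The next two lemmas concern (2.3). A *path* is the bounded solution for any sequence of symbols of positive probability. The negative of a path is a path. With $z_t=\beta(y_t+\kappa y_{t-1})$, every path has $|y_t|\le3$ and $|z_t|\le0.031$. Put $\eta=\beta\kappa/3$.

**Lemma A.3.** *(a) Any two paths, with difference $\Delta_t=y_t-\tilde y_t$, satisfy*
$$|z_t-\tilde z_t|\ge\tfrac\beta2\max(|\Delta_t|,\kappa|\Delta_{t-1}|)\ge\eta\,|(\Delta_t,\Delta_{t-1})|. \tag{A.2}$$

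*(b) Let $q=\tilde y_0$ for a path with $\tilde s_0\ne0$. There is a unit vector $v=(0,v_1,v_2,0,\dots,0)'$ such that, on every path,*
$$\eta|v'X_t|\le|y_t-q|. \tag{A.3}$$

*Proof.* Inequality (A.2) follows from the alternative
$$|\Delta_t|\ge2\kappa|\Delta_{t-1}|\quad\text{or}\quad|\Delta_t|\le\tfrac\kappa2|\Delta_{t-1}|. \tag{A.4}$$
Because $|\Delta_{t-1}|\le6$, the first option holds whenever $|\Delta_t|\ge0.012$.

Suppose first that the symbols differ at time $t$. If $\alpha_t\ne\tilde\alpha_t$, then $|\Delta_t|\ge1.9$. Otherwise $s_t=-\tilde s_t\ne0$ and $|\Delta_t|=|z_{t-1}+\tilde z_{t-1}|$. This differs from $\beta|\alpha_{t-1}+\tilde\alpha_{t-1}|$ by at most $\beta(0.062+0.006)=0.00068$. There are two cases.

- If $\alpha_{t-1}+\tilde\alpha_{t-1}\ne0$, then $|\Delta_t|\ge0.019$, and the first option holds.
- If $\alpha_{t-1}+\tilde\alpha_{t-1}=0$, then $|\Delta_t|\le0.00068$ and $|\Delta_{t-1}|\ge1.9$, and the second option holds.

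Suppose next that the symbols agree at time $t$ and that (A.4) holds at time $t-1$. Either $s_t=0$ and $\Delta_t=0$, or
$$|\Delta_t|=|z_{t-1}-\tilde z_{t-1}|\ge\tfrac\beta2|\Delta_{t-1}|\ge2\kappa|\Delta_{t-1}|.$$
Induction from the last disagreement proves (A.4). If there is no disagreement up to time $t$, then $\Delta_t=0$.

For (b), choose $(v_1,v_2)$ orthogonal to $(\tilde y_{-1},\tilde y_{-2})$, and take $t=0$. If $\alpha_0\ne\tilde\alpha_0$, then $|y_0-q|\ge1.9$ and (A.3) is immediate. Otherwise apply (A.2) to the paths $s_0y$ and $\tilde s_0\tilde y$:
$$|y_0-q|=|s_0z_{-1}-\tilde s_0\tilde z_{-1}|\ge\eta\,|s_0(y_{-1},y_{-2})-\tilde s_0(\tilde y_{-1},\tilde y_{-2})|\ge\eta|v'X_0|.\qquad∎$$

Let $F$ be the distribution function of $y_0$ in (2.3). Let $\mathcal C$ be the set of triples $(\tau,q,v)$ with $\tau\in T$, $F(q-)\le\tau\le F(q)$, and $v$ a unit vector of the above form satisfying (A.3). This set is compact. It contains a triple for each $\tau\in T$, because $F^{-1}(\tau)$ lies in the support of $y_0$ and differs from $\pm3$.

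Using additional independent uniform variables $\xi_t$, define
$$U_t=F(y_t-)+\xi_t\{F(y_t)-F(y_t-)\},\qquad W_I(\tau)=\sum_{t\in I}X_t\{\tau-1(U_t\le\tau)\}.$$
Each $U_t$ is uniform on $(0,1)$.

**Lemma A.4.** *Split $\{1,\dots,n\}$ into $k$ consecutive blocks $I_i$ whose lengths differ by at most one. If $\tau_n\to\tau$ in $T$, then*
$$n^{-1/2}\bigl(W_{I_i}(\tau_n)\bigr)_{i\le k}\ \Rightarrow\ k^{-1/2}(N_i)_{i\le k},$$
*where the $N_i$ are independent $N(0,\Gamma(\tau))$ vectors. The function $\Gamma$ is continuous, and $\inf_{\mathcal C}v'\Gamma(\tau)v>0$.*

*Proof. Centering.* Negating $s_t$ and all $\alpha_l$ with $l<t$ preserves the law of the symbols. It fixes $y_t$ and negates all earlier values. Together with the uniformity of $U_t$, this shows that the summands of $W_I$ have mean zero.

*Normal limit.* The summands are bounded. We claim that functions of the last $l$ inputs approximate them in $L^2$ with an error geometric in $l$, uniformly in $\tau$. For $\delta>0$ this holds because two consecutive symbols with $s_t=0$ erase the past. For $\delta=0$ it follows from contraction, provided $F$ is Hölder continuous.

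To check this, let $Q(h)$ be the largest probability that $y_0$ lies in an interval of length $h$. For $h<1$, such an event fixes $\alpha_0$. Given $s_0$, it also confines $y_{-1}$ to an interval of length $2h/\beta$, by (A.2). Thus $Q(h)\le\frac12Q(200h)$, and iteration gives Hölder continuity.

The autocovariances therefore decay geometrically, uniformly in $\tau$. Approximation by $l$-dependent sequences gives the stated limit for fixed $\tau$. Since $U_t$ falls between $\tau_n$ and $\tau$ with probability $|\tau_n-\tau|$, dominated convergence of the covariance series gives $E|W_{I_i}(\tau_n)-W_{I_i}(\tau)|^2=o(n)$ and the continuity of $\Gamma$.

*Positive variance.* By compactness, it suffices to exclude $v'\Gamma(\tau)v=0$ for a single triple in $\mathcal C$. By (A.3), the summand of $v'W_I(\tau)$ is almost surely equal to
$$\zeta_t=v'X_t\{\tau-1(y_t\le q)\}=\eta^{-1}\{\rho_\tau(y_t-q)-\rho_\tau(y_t-q-\eta v'X_t)\}.$$
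This is a Lipschitz function of $(y_t,y_{t-1},y_{t-2})$, and it vanishes on paths when $y_t=q$.

Put $Y_t=(y_t,y_{t-1})$ and $g(x)=\sum_{l\ge1}E(\zeta_l\mid Y_0=x)$. By contraction, $g$ is bounded and continuous. The variables $\zeta_t+g(Y_t)-g(Y_{t-1})$ are martingale differences with variance $v'\Gamma(\tau)v$. If this variance is zero, they vanish almost surely, and by continuity on every path. Then $\zeta_t$ sums to zero over each period of each periodic path.

The constant symbol $(-1,1)$ gives the constant path $y^*=-1/(1-\beta-\beta\kappa)$. It forces $v_1+v_2=0$, so $v'X_t$ telescopes over a period. Negating the path if $q<0$, we conclude that every periodic path satisfies
$$\sum_{\text{one period}}(y_{t-1}-y_{t-2})\,1(y_t>|q|)=0. \tag{A.5}$$

Now use the symbol $(-1,1)$ except at multiples of $J$. At those times use $(3,0)$ if $\delta>0$ and $(1,-1)$ if $\delta=0$. This path is negative at all other times. As $J\to\infty$, $y_0$ tends to the right endpoint of the support of $F$, which is $3$ or $|y^*|$ respectively. That endpoint exceeds $|q|$, by the restriction on $T$ if $\delta>0$ and by continuity of $F$ if $\delta=0$. For large $J$, (A.5) thus gives $y_{-1}=y_{-2}$.

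But $w_t=y_t-y^*$ is positive on this path, and $w_t=\beta(w_{t-1}+\kappa w_{t-2})$ away from multiples of $J$. Hence $w_{-2}\ge\beta w_{-3}$ and $w_{-1}\le(\beta+\kappa)w_{-2}<w_{-2}$, a contradiction. ∎

**Proof of Theorem 4.1.** Assumption (A) holds; $EX_0X_0'$ is nonsingular because $y_t$ is not a function of its past.

For $(\tau,q,v)\in\mathcal C$ put $b^0=(q,0,\dots,0)'$. By convexity,
$$\mathcal L_I(\tau,b)\ge\mathcal L_I(\tau,b^0)-(b-b^0)'W_I(\tau).$$
By (A.3), equality holds at $b=b^0\pm\eta v$. W.h.p., for all $\tau\in T$, the full-sample minimizers lie within a constant $C_0$ of $b^0$. This constant does not depend on $\epsilon$ or $k$.

The gain from splitting the sample into the blocks of Lemma A.4 is
$$S_n(\tau)=\min_b\mathcal L_{\{1,\dots,n\}}(\tau,b)-\sum_i\min_b\mathcal L_{I_i}(\tau,b)\ge0.$$
Using the better of $b^0\pm\eta v$ in each block, we obtain, w.h.p.,
$$S_n(\tau)\ge\eta\sum_i|v'W_{I_i}(\tau)|-C_0\Bigl|\sum_iW_{I_i}(\tau)\Bigr|.$$

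Define
$$\pi_k=\inf_{\mathcal C}P\Bigl(\eta\sum_{i\le k}|v'N_i|-C_0\Bigl|\sum_{i\le k}N_i\Bigr|>\sqrt k\Bigr).$$
On $\mathcal C$, the matrix $\Gamma$ is bounded and $v'\Gamma v$ is bounded away from zero. The first sum is at least $|v'(N_1-N_2)|$, which is independent of $\sum_iN_i$. Hence $\pi_k>0$. The first sum grows linearly in $k$ and the second is $O_P(\sqrt k)$, uniformly on $\mathcal C$. Hence $\pi_k\to1$.

Applying Lemma A.4 along convergent subsequences in $\mathcal C$ gives
$$\liminf_n\inf_{\tau\in T}P\{S_n(\tau)>\sqrt n\}\ge\pi_k.$$
The random weight $\Omega_n=\omega_n\{\tau:S_n(\tau)>\sqrt n\}$ lies in $[0,1]$ and has mean at least $\pi_k-o(1)$. Thus $P(\Omega_n>\gamma)\ge\pi_k-\gamma-o(1)$ for each $\gamma>0$. On that event $\int S_n\,d\omega_n>\gamma\sqrt n$. For large $n$, the $k$-block segmentation with orders $P_0$ then beats every fit without a break. Let $\gamma\downarrow0$. ∎

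**Lemma A.5.** *Let $x,y$ be square integrable, with $Ex=0$ and $x$ nonconstant, and put $X=(1,x)'$. Outside a set of levels of measure at most $P(x=0)$, the following holds. There are a vector $\theta$, with residual $r=y-X'\theta$, a function $a_\tau(x,y)\in[0,1]$ and constants $c,C>0$ such that:*

*(a) $a_\tau=1$ on $\{r<0\}$, $a_\tau=0$ on $\{r>0\}$, and $EX(a_\tau-\tau)=0$.*

*(b) For all small $h>0$ and all $z\in\mathbb R^2$ with $|z|\le ch$, some function $a(x,y)\in[0,1]$ satisfies $EX(a-\tau)=z$ and $E(a-a_\tau)r\le Ch^2$.*

*Proof. Step 1: rank scores that cross once.* Let $Z$ be an independent standard normal variable with distribution function $\Phi$. For $0<s\le1$, let $b^s(\tau)$ minimize $E\rho_\tau(y+sZ-X'b)$, and put $a_\tau^s=\Phi\{(X'b^s(\tau)-y)/s\}$. The first-order condition is $EXa_\tau^s=(\tau,0)'$.

For $\sigma<\tau$, it follows that $b^s(\tau)\ne b^s(\sigma)$. The unit vector $w^s$ in the direction of $b^s(\tau)-b^s(\sigma)$ satisfies $(w^{s\prime}X)(a_\tau^s-a_\sigma^s)\ge0$.

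For each $\tau$, the vectors $b^s(\tau)$ are bounded. By Tychonoff's theorem, there is a subnet $s\to0$ along which all $b^s(\tau)$ and all $w^s$ converge, and all $a_\tau^s$ converge weakly in $L^2$. The limits $\theta(\tau)$ and $a_\tau$ satisfy (a), with $r_\tau=y-X'\theta(\tau)$.

For $h>0$ put $D=a_{\tau+h}-a_\tau$. Then $EXD=(h,0)'$, and there is a unit vector $w=(w_0,w_1)'$, depending on $\tau$ and $h$, such that
$$(w'X)D\ge0,\qquad E|w'X||D|=w_0h. \tag{A.6}$$
By (a), $Dr_\tau\ge0\ge Dr_{\tau+h}$. Writing $q(\tau)$ for the intercept of $\theta(\tau)$, we get
$$E|Dr_\tau|+E|Dr_{\tau+h}|=h\{q(\tau+h)-q(\tau)\}. \tag{A.7}$$
In particular $q$ is nondecreasing, so it has a finite derivative almost everywhere.

*Step 2: few levels are thin.* Call $\tau$ *thin* if
$$\liminf_{h\downarrow0}\ h^{-1}\min_{|v|=1}E|v'X||a_{\tau+h}-a_\tau|=0.$$
Put $\chi_k(x)=(1-k|x|)_+$ and $H_k(\tau)=E\chi_k(x)a_\tau$.

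If $w_0+w_1x>0$ throughout $|x|\le1/k$, then (A.6) gives $H_k(\tau+h)\ge H_k(\tau)$. Otherwise, since $w_0\ge0$, we have $w'X=w_1(x-x_0)$ for some $|x_0|\le1/k$. Then (A.6) reads $E|x-x_0||D|=|x_0|h$, and
$$H_k(\tau+h)-H_k(\tau)\ge\chi_k(x_0)h-kE|x-x_0||D|\ge-h.$$
So $H_k(\tau)+\tau$ is nondecreasing. Therefore $H_k'$ exists and is at least $-1$ almost everywhere, and $\int_0^1H_k'\le E\chi_k(x)$.

Consider a level at which all $H_k$ are differentiable. If it is not thin, (A.6) shows that $w_0$ is bounded away from zero for small $h$. For large $k$ the first case above applies, so $H_k'(\tau)\ge0$.

If it is thin, there are $h_l\downarrow0$ and unit vectors $v_l$ with $E|v_l'X||D_l|=o(h_l)$. Because $EXD_l=(h_l,0)'$, the first coordinate of $v_l$ tends to zero. Hence $E|x-x_l||D_l|=o(h_l)$ for some $x_l\to0$. It follows that
$$H_k(\tau+h_l)-H_k(\tau)=\chi_k(x_l)h_l+o(h_l),$$
so $H_k'(\tau)=1$ for every $k$.

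Thus $H=\liminf_kH_k'$ is nonnegative almost everywhere, and equals one at almost every thin level. By Fatou's lemma,
$$\int_0^1H\le\lim_kE\chi_k(x)=P(x=0).$$
The thin levels therefore lie in a set of measure at most $P(x=0)$.

*Step 3: the remaining levels.* Let $\tau$ be a level that is not thin and at which $q$ has a finite derivative. Put $D^\pm=a_{\tau\pm h}-a_\tau$. For small $h$, $E|v'XD^+|\ge c'h$ for all unit vectors $v$, with $c'>0$ fixed. Consider the functions
$$a=a_\tau+\phi^+D^++\phi^-D^-,\qquad \phi^\pm(x,y)\ge0,\quad\phi^++\phi^-\le1.$$
They take values in $[0,1]$, and (A.7) gives $E(a-a_\tau)r_\tau\le Ch^2$.

The vectors $EX(a-\tau)$ form a compact convex set. Its support function at a unit vector $v=(v_0,v_1)'$ is at least
$$\max\{E(v'XD^+)_+,\ Ev'XD^-\}\ge h\max\{(c'+v_0)/2,\,-v_0\}\ge c'h/3.$$
So the set contains the centered ball of radius $c'h/3$, which proves (b). ∎

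**Proof of Theorem 4.2.** Apply Lemma A.5 in each regime, with $x=y_0^j-Ey_0^j$ and $y=y_1^j$. Centering only reparametrizes the fit. Let $\mathcal N$ be the union of the exceptional sets, and fix $\tau\notin\mathcal N$.

For any $[0,1]$-valued function $a$,
$$E\rho_\tau(y-X'b)-E\rho_\tau(r)\ge(b-\theta)'EX(a-\tau)-E(a-a_\tau)r.$$
By Lemma A.5(b), the left side is at least $ch|b-\theta|-Ch^2$ for all small $h$. Hence $\theta$ is the unique minimizer.

Take $h=K/\sqrt n$, and use Lemma A.5(b) to choose $a^i$ with $EX(a^i-\tau)=che_i$, $i=\pm1,\pm2$. We need the following consequence of Rio's maximal inequality [17]. Under geometric strong mixing, every centered function $f_t=f(y_{t-1},y_t)$ satisfies
$$\Bigl\|\max_{k\le n}\Bigl|\sum_{t\le k}f_t\Bigr|\Bigr\|_2\le C\sqrt n\,\|f_0\|_\nu,$$
where $C$ depends only on $\nu$ and the mixing rate.

Since $|X(a^i-\tau)|\le|X|$, the resulting bound does not depend on $K$. Lemma A.2, with $s=ch|I|$, therefore applies to all long $I\subset R_j$ outside an event of probability $O(K^{-2})$. It bounds every $G_I(\tau)$ by
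$$\sum_i\sum_{t\in R_j}(a_t^i-a_{\tau,t})r_t,$$
whose mean is at most $4Cnh^2=4CK^2$. Thus $G_n=O_P(1)$, and Lemma A.1(a) completes the proof. ∎

**Lemma A.6.** *In a stationary QAR, let $Z_t$ be a fixed function of $X_t$ with $E|Z_0|^\nu<\infty$, $\nu>2$. The processes*
$$u\mapsto n^{-1/2}\sum_{t\in I}Z_t\{u-1(u_t\le u)\}$$
*are bounded in probability and asymptotically equicontinuous in probability on $[0,1]$, uniformly over intervals $I\subset\{1,\dots,n\}$.*

*Proof.* It suffices to treat $Z_t\ge0$ and intervals starting at $1$. For martingale differences $f_t$, Rosenthal's inequality [10] states that
$$E\max_k\Bigl|\sum_{t\le k}f_t\Bigr|^\nu\le C\,E\Bigl\{\sum_tE(f_t^2\mid\mathcal F_{t-1})\Bigr\}^{\nu/2}+C\sum_tE|f_t|^\nu.$$
For the unnormalized increment over a dyadic cell of length $2^{-l}\ge1/(2n)$, the right side is at most $C(n2^{-l})^{\nu/2}$. The maximum of the normalized increments over the $2^l$ cells thus has $L^\nu$ norm at most $C2^{-l(1/2-1/\nu)}$, which is summable in $l$.

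Chain down to cells of length at most $1/n$. By monotonicity, the oscillation within such a cell is at most the absolute increment over the cell plus $2n^{-3/2}\sum_tZ_t$. Both assertions follow. ∎

**Proof of Theorem 4.3.** Work in one regime and drop its index. Put $h=K/\sqrt n$ and
$$V_I(u)=\sum_{t\in I}X_t\{u-1(u_t\le u)\},\qquad \mu_n(\tau)=q(\tau+h)-q(\tau-h).$$
Since the process is non-crossing, for $u<u'$ we have
$$|\theta(u')-\theta(u)|\le C_2E|X_0'\{\theta(u')-\theta(u)\}|=C_2\{q(u')-q(u)\}. \tag{A.8}$$

Let $\Sigma=E(X_0X_0'/|X_0|)$ and $g_i(x)=c\,e_i'\Sigma^{-1}x/|x|$, with $c$ so small that $|g_i|\le1$. Then $EX_0g_i(X_0)=ce_i$. Define
$$a_t^i=1(u_t\le\tau)+g_i(X_t)_+1(\tau<u_t\le\tau+h)-g_i(X_t)_-1(\tau-h<u_t\le\tau).$$
By Lemma A.6 and the ergodic theorem, uniformly in $I$ and $\tau\in T$,
$$\sum_{t\in I}X_t(a_t^i-\tau)=-V_I(\tau)+ch|I|e_i+o_P(\sqrt n).$$

Apply Lemma A.2 with $b=\theta(\tau)$ and $a_t=1(u_t\le\tau)$. There is a constant $c_1>0$, independent of $K$, such that the following holds w.h.p. For all long $I$ and all $\tau\in T$ with $|V_I(\tau)|\le c_1K\sqrt n$,
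$$G_I(\tau)\le\{\theta(\tau+h)-\theta(\tau-h)\}'\sum_{t\in I}X_t1(\tau-h<u_t\le\tau+h)\le3K\sqrt n\,\mu_n(\tau). \tag{A.9}$$
The last step uses (A.8) and the fact that the sum equals $2h|I|EX_0+o_P(\sqrt n)$.

*(i)* By Lemma A.6, if $K$ is large, the condition on $V_I$ holds for all $I$ and $\tau$ with probability close to one. On that event, w.h.p., $G_n\le3KD_n(K)+O_P(1)$. So $G_n=o_P(\log n)$, and Lemma A.1(a) applies.

*(ii)* Choose $K$, a regime $R$ and a subsequence along which $\sqrt n\int\mu_n\,d\omega_n\ge c\log n$. Let $I_1,I_2$ be the halves of $R$. By the martingale central limit theorem and Lemma A.6, $n^{-1/2}(V_{I_1},V_{I_2})$ converges weakly, in the uniform norm, to a pair of independent vector Brownian bridges with nonsingular covariance.

Let $T'\subset(0,1)$ be a compact interval containing $T$ in its interior. The bridges have full support among continuous functions on $T'$. Hence, for any $A,\gamma>0$, the event
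$$\sup_{T'}|n^{-1/2}V_{I_1}-A\,EX_0|<\gamma,\qquad\sup_{T'}|n^{-1/2}V_{I_2}+A\,EX_0|<\gamma$$
has probability bounded away from zero for large $n$. Take $\gamma\le\min\{c_1K/2,\,1/(2C_2)\}$. On this event, (A.9) applies to $I=R$ for all $\tau\in T$.

Now compare $\theta(\tau)$ with $\theta(\tau+h)$ on $I_1$. By convexity and (A.8), on the same event and w.h.p.,
$$G_{I_1}(\tau)\ge\{\theta(\tau+h)-\theta(\tau)\}'\Bigl\{V_{I_1}(\tau+h)-h\sum_{t\in I_1}X_t\Bigr\}\ge(A-K-1)\sqrt n\,\{q(\tau+h)-q(\tau)\}.$$
Comparing with $\theta(\tau-h)$ on $I_2$ gives, in the same way,
$$G_{I_2}(\tau)\ge(A-K-1)\sqrt n\,\{q(\tau)-q(\tau-h)\}.$$
Thus, simultaneously for all $\tau\in T$,
$$G_{I_1}(\tau)+G_{I_2}(\tau)-G_R(\tau)\ge(A-4K-1)\sqrt n\,\mu_n(\tau).$$
For large $A$, the integral of the right side exceeds $2C_1\log n$ along the subsequence. Lemma A.1 gives $\limsup_nP(\hat m>m^0)>0$. ∎

**Proof of Corollary 4.1.** By monotonicity, (4.1) is equivalent to $D_n(K)=o(\log n)$ for all $K$.

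Any minimizer $b$ of $\Lambda_j(\tau,\cdot)$ makes $X'b$ a conditional $\tau$-quantile, so $X'b$ lies almost surely between $X'\theta_j(\tau-)$ and $X'\theta_j(\tau+)$. Under (4.1), these bounds coincide by (A.8). The minimizer is therefore unique, and (I2) holds. Theorem 4.3 gives the equivalence. Finally, (4.1) holds wherever all $q_j$ have finite derivatives, which is almost everywhere. ∎

**Proof of Corollary 4.2.** *(i)* The intervals of radius $K/\sqrt n$ around the grid points split into $O(1+KL_n/\sqrt n)$ families with disjoint interiors. The increments of $q_j$ over each family have a bounded sum. Hence $D_n(K)=O(K+\sqrt n/L_n)$, which proves sufficiency.

For necessity, take bounded, independent, identically distributed observations whose quantile function jumps at the grid point $\tau_+$. Then $D_n(1)\ge c\sqrt n/L_n$, and Theorem 4.3(ii) applies unless $L_n\log n/\sqrt n\to\infty$.

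*(ii)* Let $\tau_n$ be a level of weight at least $1/L_n$. Choose a subsequence $n_k$ along which $\sigma_k=\tau_{n_k}$ converges monotonically to some $\sigma$, and
$$|\sigma_k-\sigma|\le2^{-k^2},\qquad \sqrt{n_k}/L_{n_k}\ge2^k\log n_k.$$
By reflection, we may assume that $\sigma_k$ is nondecreasing. Build a density from rescaled copies of one $C^\infty$ bump, placing

- mass $\sigma_1$ on $[-2,-1]$;
- mass $\sigma_{k+1}-\sigma_k$ on $[-2^{-k},-\frac34 2^{-k}]$, for each $k\ge1$;
- mass $1-\sigma$ on $[1,2]$.

The $l$th derivative of the $k$th bump is $O(2^{-k^2+(l+1)k})$, so the density is $C^\infty$. Its quantile function jumps by at least $2^{-k-1}$ at $\sigma_k$.

Independent observations from this density form a non-crossing QAR of order zero satisfying (A), (I1) and (I2). They have $D_{n_k}(1)\ge\frac12\log n_k$, and Theorem 4.3(ii) completes the proof. ∎
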